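# A Short Proof of the Dey–Wolsey Lifting Theorem for Lattice-Free Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey determined when the inequality given by a maximal lattice-free triangle in the plane has a unique minimal lifting to integer variables. If some side has several integral points in its relative interior, or if all vertices are integral, then the trivial fill-in function is the only minimal lifting. Otherwise this function is not minimal, and there are at least two minimal liftings. We give a short, self-contained proof. A column and its coefficient are encoded together as a homothetic copy of the triangle. Uniqueness then follows by division with remainder, and non-uniqueness by exhibiting two coefficients that are valid separately but not together.

The same encoding gives a short proof of the further result of Dey and Wolsey for triangles of the last kind: if a specified coefficient is valid for a specified column, then the fill-in function generated by that column is minimal.

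## 1 Introduction

Let $P\subset\mathbb R^2$ be a maximal lattice-free triangle, let $f$ be an interior point of $P$, and let $\pi$ be the gauge function of $P-f$. The intersection cut $\sum_w\pi(w)y(w)\ge1$ of Balas [2] is a minimal inequality for the system
$$f+\sum_w w\,y(w)\in\mathbb Z^2,\qquad y\ge 0;$$
see Borozan and Cornuéjols [8]. When integer variables are added to the system, they need coefficients of their own. The simplest choice for a column $u$ is the *trivial fill-in function*
$$\phi^0(u)=\min\{\pi(w)\mid w-u\in\mathbb Z^2\}.\tag{1}$$

Each side of $P$ has an integral point in its relative interior (Lovász [14]; see also [4]). Hence $P$ is of exactly one of the following types.

- *Type 1.* Each side has exactly one such point, and all vertices are integral.
- *Type 2.* Some side has more than one such point.
- *Type 3.* Each side has exactly one such point, and some vertex is not integral.

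We prove the following theorem. The terms used in it are defined in Sect. 2.

**Theorem 1 (Dey and Wolsey [10, 11]).** *Let $P$ be a maximal lattice-free triangle and let $f$ be any interior point of $P$.*

1. *If $P$ is of Type 1 or Type 2, then $(\phi,\pi)$ is minimal if and only if $\phi=\phi^0$.*
2. *If $P$ is of Type 3, then $(\phi^0,\pi)$ is not minimal, and there are at least two functions $\phi$ for which $(\phi,\pi)$ is minimal.*

This comprises Theorems 3–5 of [10]. There, non-uniqueness is shown by an example; for all Type 3 triangles it is also a case of Theorem 2 of [5]. We also prove Theorem 6 of [10], which gives a minimal lifting for a Type 3 triangle under an additional hypothesis.

The original proofs identify a region on which the lifting is forced, and decide by dissections and an area computation whether its integral translates cover the plane. Basu, Campêlo, Conforti, Cornuéjols and Zambelli [3] showed that this covering property characterizes uniqueness in every dimension. Basu, Cornuéjols and Köppe [5] proved that, for simplicial polytopes, the volume of the region modulo the lattice is affine in $f$. They then treated simplices with the theorems of Minkowski and Minkowski–Hajós. Averkov and Basu [1] shortened and generalized the volume argument, and Basu and Paat [7] replaced it with invariance of domain. Basu, Dey and Paat [6] studied the Type 3 fill-in through a further covering argument.

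Our proof uses no such region, no areas and no normal form for Theorem 1. It also avoids Johnson's characterization of minimal functions [13]. Apart from the fact about sides quoted above, the only outside tool is Zorn's lemma, which is used once to obtain the two minimal functions in part 2. We ask instead whether every lattice-free homothetic copy of $P$ lies in an integral translate of $P$. To our knowledge, the lifting problem has not been treated through this question before.

Two earlier ideas lie behind the approach. Conforti, Cornuéjols and Zambelli [9] expressed the validity of a single coefficient as the lattice-freeness of a pyramid in one more dimension, and our homothetic copies are the horizontal sections of their pyramids. The study of all lattice-free triangles with prescribed side directions goes back to Scarf [15]. Proposition 6 is modeled on his result that generically there are two maximal ones, up to integral translation.

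In Sect. 2 we give the definitions and two standard facts, with proofs. In Sect. 3 we translate coefficients into triangles. Sects. 4, 5 and 6 treat Types 2, 1 and 3, respectively. We conclude in Sect. 7.

## 2 Preliminaries

Write $u\equiv v$ if $u-v\in\mathbb Z^2$. Let $I^2=\mathbb R^2/\mathbb Z^2$ and let $r\equiv-f$. Functions on $I^2$ are regarded as periodic functions on $\mathbb R^2$. Inequalities between vectors, whether weak or strict, hold in every coordinate. No rationality is assumed.

Let $s_1,s_2,s_3$ be the sides of $P$, and fix an integral point $z_i$ in the relative interior of $s_i$. If $s_i$ lies on the line $a_i\cdot(p-f)=1$, then $\pi(w)=\max_i a_i\cdot w$. In particular, $\pi$ is sublinear and has compact level sets. Since $P$ is lattice-free, $\pi(z-f)\ge1$ for all $z\in\mathbb Z^2$.

**Definition 1 (Johnson [13]).** The *mixed integer infinite group problem* consists of the finitely supported functions $x:I^2\to\mathbb Z_+$ and $y:\mathbb R^2\to\mathbb R_+$ with
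$$f+\sum_u u\,x(u)+\sum_w w\,y(w)\equiv0.\tag{2}$$
Let $\phi:I^2\to\mathbb R_+$ satisfy $\phi(0)=0$ and $\phi(r)=1$, and let $\psi:\mathbb R^2\to\mathbb R_+$ be positively homogeneous. The pair $(\phi,\psi)$ is *valid* if every solution of (2) satisfies
$$\sum_u\phi(u)x(u)+\sum_w\psi(w)y(w)\ge1.$$
A valid pair is *minimal* if no other valid pair lies pointwise below it. We call $\phi$ a *lifting* if $(\phi,\pi)$ is valid.

By homogeneity, it makes no difference if the continuous columns are normalized to length one, as they are in [10].

**Proposition 1.** *The pair $(\phi,\pi)$ is minimal if and only if $\phi$ is pointwise minimal among liftings.*

*Proof.* It suffices to show that a valid pair $(\phi',\psi)$ with $\psi\le\pi$ has $\psi=\pi$. Given $w$, choose $i$ with $\pi(w)=a_i\cdot w$. Since $z_i$ lies on no other side, the vector $w'=z_i-f-\varepsilon w$ satisfies $\pi(w')=a_i\cdot w'=1-\varepsilon\pi(w)$ for small $\varepsilon>0$. As $f+\varepsilon w+w'$ is integral,
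$$1\le\varepsilon\psi(w)+\psi(w')\le\varepsilon\psi(w)+1-\varepsilon\pi(w).$$
Hence $\psi(w)\ge\pi(w)$. □

We need the fill-in procedure of Gomory and Johnson [12, 13] only for a single column.

**Definition 2.** A real number $t$ is *admissible* for $v\in\mathbb R^2$ if
$$nt+\pi(z-f-nv)\ge1\qquad\text{for all } n\in\mathbb Z_+,\ z\in\mathbb Z^2.$$
The corresponding *fill-in function* is
$$\phi^{v,t}(u)=\inf\{nt+\pi(w)\mid n\in\mathbb Z_+,\ nv+w\equiv u\}.$$

An admissible $t$ is nonnegative: let $n\to\infty$ and choose $z$ so that $z-f-nv$ stays in the unit square. The value $0$ is admissible for the column $0$, and $\phi^{0,0}=\phi^0$.

**Proposition 2.** *If $t$ is admissible for $v$, then $\phi^{v,t}$ is a lifting, $\phi^{v,t}\le\phi^0$, and $\phi^{v,t}(v)\le t$.*

*Proof.* The two bounds come from taking $n=0$ and $n=1$. Let $(x,y)$ satisfy (2). For each $u$ in the support of $x$, choose any $n_u\in\mathbb Z_+$ and $w_u$ with $n_uv+w_u\equiv u$. Put
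$$N=\sum_u x(u)n_u,\qquad W=\sum_u x(u)w_u+\sum_w y(w)w.$$
Then $f+Nv+W$ is integral, so sublinearity and admissibility give
$$\sum_u x(u)\bigl(n_ut+\pi(w_u)\bigr)+\sum_w y(w)\pi(w)\ \ge\ Nt+\pi(W)\ \ge\ 1.$$
Taking the infimum over all choices gives the required inequality. In particular $\phi^{v,t}(r)\ge1$. Finally, $\phi^{v,t}(r)\le\pi(z_1-f)=1$ and $\phi^{v,t}(0)=0$. □

## 3 Coefficients of Integer Variables: Homothetic Triangles

Let $\lambda=(\lambda_1,\lambda_2,\lambda_3):\mathbb R^2\to\mathbb R^3$ be the barycentric coordinates of $P$, numbered so that $\lambda_i$ vanishes on $s_i$. Thus $\lambda_1+\lambda_2+\lambda_3=1$, and the interior of $P$ is the set where $\lambda>0$. The vector $\lambda(z_i)$ has a zero in position $i$ and positive entries elsewhere. Let $L$ be the linear part of the affine map $\lambda$.

**Definition 3.** A vector $q\in\mathbb R^3$ is *free* if no $z\in\mathbb Z^2$ satisfies $\lambda(z)>q$. It is *covered* if $q\ge L(z)$ for some $z\in\mathbb Z^2$.

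If $q_1+q_2+q_3<1$, then $\{p\mid\lambda(p)\ge q\}$ is a homothetic copy of $P$. The vector $q$ is free when this copy is lattice-free, and covered when this copy lies in an integral translate of $P$. Adding $L(z)$ to $q$, for $z\in\mathbb Z^2$, affects neither property. We call this *translating* $q$.

To a column $u$ with coefficient $t$ we assign the vector
$$Q(u,t)=L(u)+t\lambda(f).$$
The map $Q:\mathbb R^2\times\mathbb R\to\mathbb R^3$ is a linear bijection, and $Q(p-f,1)=\lambda(p)$. Since $\lambda_i(p)=\lambda_i(f)\bigl(1-a_i\cdot(p-f)\bigr)$, the $i$th coordinate of $Q(u,t)$ is $\lambda_i(f)(t-a_i\cdot u)$. Therefore
$$Q(u,t)\ge0\iff\pi(u)\le t,\qquad\quad Q(u,t)>0\iff\pi(u)<t.\tag{3}$$

**Proposition 3.**

1. *$Q(u,t)$ is covered if and only if $\phi^0(u)\le t$.*
2. *The value $t$ is admissible for $v$ if and only if $nQ(v,t)$ is free for every $n\in\mathbb Z_+$.*
3. *If a lifting $\phi$ satisfies $\phi(u)\le t$ and $\phi(u')\le t'$, then $Q(u,t)$ and $Q(u,t)+Q(u',t')$ are free.*

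*Proof.* Part 1 follows from (3), because $Q(u,t)-L(z)=Q(u-z,t)$.

Next, $\lambda(z)-Q(u,t)=Q(z-f-u,1-t)$. So by (3),
$$Q(u,t)\text{ is free}\iff t+\pi(z-f-u)\ge1\ \text{ for all } z\in\mathbb Z^2.\tag{4}$$
Applied to $(nv,nt)$, this gives part 2.

For part 3, fix $z\in\mathbb Z^2$. The integer columns $u$ and $u'$ and the continuous column $z-f-u-u'$, each taken once, form a solution of (2). Hence $t+t'+\pi(z-f-u-u')\ge1$, and $Q(u+u',t+t')$ is free by (4). The case $(u',t')=(0,0)$ shows that $Q(u,t)$ is free. □

**Corollary 1.** *If every free vector is covered, then $(\phi,\pi)$ is minimal if and only if $\phi=\phi^0$.*

*Proof.* Let $\phi$ be a lifting. For each $u$, the vector $Q(u,\phi(u))$ is free, hence covered, so $\phi^0(u)\le\phi(u)$. Since $\phi^0$ is itself a lifting, it is the least one. Now apply Proposition 1. □

## 4 Several Integral Points Inside One Side

Both uniqueness results rest on the next proposition. Its hypothesis says that the segment $z_1z_2$ is parallel to $s_3$.

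**Proposition 4.** *If $\lambda_3(z_1)=\lambda_3(z_2)$, then every free vector is covered.*

*Proof.* Let $q$ be free. The third coordinate of $L(z_2-z_3)$ is $\lambda_3(z_2)>0$. Translating $q$ by an integer multiple of this vector, we may assume that
$$0\le q_3<\lambda_3(z_2).$$
The vector $L(z_2-z_1)$ has first coordinate $\lambda_1(z_2)>0$ and third coordinate $0$. Translating by an integer multiple of it, we may assume in addition that
$$0\le q_1<\lambda_1(z_2).$$
Since $\lambda(z_2)>q$ fails, $q_2\ge\lambda_2(z_2)=0$. Thus $q\ge0=L(0)$. □

**Theorem 2.** *If $P$ is of Type 2, then $(\phi,\pi)$ is minimal if and only if $\phi=\phi^0$.*

*Proof.* Let $s_3$ be a side with two integral points in its relative interior. By Proposition 4 and Corollary 1, it is enough to show that $\lambda_3(z_1)=\lambda_3(z_2)$.

Suppose not. Exchanging $s_1$ and $s_2$ if necessary, we have $\lambda_3(z_1)<\lambda_3(z_2)$. Name the two points of $s_3$ as $b$ and $b'$, with $\lambda_1(b)>\lambda_1(b')$. At both of the integral points
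$$z_2-z_1+b'\qquad\text{and}\qquad z_1+b-b',$$
the coordinates $\lambda_1$ and $\lambda_3$ are positive. The two values of $\lambda_2$ add up to $\lambda_2(z_2)+\lambda_2(b)>0$. So one of these points is interior to $P$, a contradiction. □

## 5 One Integral Point Inside Each Side and Integral Vertices

**Theorem 3.** *If $P$ is of Type 1, then $(\phi,\pi)$ is minimal if and only if $\phi=\phi^0$.*

*Proof.* The reflection of $z_i$ in the midpoint of $s_i$ is an integral point in the relative interior of $s_i$, so it equals $z_i$. Thus each $z_i$ is a midpoint, and $\lambda_3(z_1)=\lambda_3(z_2)=\frac12$. Proposition 4 and Corollary 1 apply. □

## 6 One Integral Point Inside Each Side and a Non-integral Vertex

In this section $P$ is of Type 3. We first construct two coefficients that cannot be used together. We then give a condition under which a fill-in function is minimal.

**Proposition 5.** *For all sufficiently small $\varepsilon>0$, every nonnegative integer multiple of each of the vectors*
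$$q=\bigl(-\varepsilon,\ 0,\ \lambda_3(z_1)\bigr),\qquad q'=\bigl(\lambda_1(z_2),\ -\varepsilon,\ 0\bigr)$$
*is free.*

*Proof.* The two statements differ by a cyclic shift of the indices, so we consider $q$. The zero vector is free because $P$ is lattice-free.

Only finitely many integral points satisfy $\lambda\ge(-1,0,0)$. Hence there is $\eta\in(0,1]$ such that every integral point with $\lambda>(-\eta,0,0)$ has $\lambda_1\ge0$. Such a point lies in the relative interior of $s_1$, so it is $z_1$.

Put $h=\lambda_3(z_1)>0$ and let $0<\varepsilon\le\eta h/2$. Suppose that $\lambda(z)>nq$ for some $z\in\mathbb Z^2$ and $n\ge1$. Adding the coordinates gives $1>n(h-\varepsilon)\ge nh/2$, so $n\varepsilon<\eta$. Therefore $\lambda(z)>(-\eta,0,h)$. This forces both $z=z_1$ and $\lambda_3(z)>\lambda_3(z_1)$, a contradiction. □

**Theorem 4.** *If $P$ is of Type 3, then $(\phi^0,\pi)$ is not minimal, and there are at least two functions $\phi$ for which $(\phi,\pi)$ is minimal.*

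*Proof.* Suppose that $\lambda_k(z_i)=\lambda_k(z_j)$ whenever $\{i,j,k\}=\{1,2,3\}$. Then $\lambda_i$ and $\lambda_j$ both vanish at $z_i+z_j-z_k$, so all three vertices of $P$ are integral. This is excluded, and we may therefore number the sides so that $\lambda_3(z_1)<\lambda_3(z_2)$.

Take $q$ and $q'$ from Proposition 5, and write $q=Q(v,t)$ and $q'=Q(v',t')$. By Proposition 3, $t$ is admissible for $v$ and $t'$ is admissible for $v'$. So $\phi^{v,t}$ and $\phi^{v',t'}$ are liftings, and both lie below $\phi^0$. However,
$$q+q'=\bigl(\lambda_1(z_2)-\varepsilon,\ -\varepsilon,\ \lambda_3(z_1)\bigr)<\lambda(z_2),$$
so $q+q'$ is not free. By Proposition 3, no lifting has both $\phi(v)\le t$ and $\phi(v')\le t'$. Hence no lifting lies below both $\phi^{v,t}$ and $\phi^{v',t'}$. In particular, one of these two functions differs from $\phi^0$, and $(\phi^0,\pi)$ is not minimal.

The pointwise infimum of a chain of liftings is a lifting, because each defining inequality involves only finitely many values of $\phi$. By Zorn's lemma, each of $\phi^{v,t}$ and $\phi^{v',t'}$ lies above a minimal lifting. These two minimal liftings are distinct, and Proposition 1 finishes the proof. □

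Theorems 2–4 together prove Theorem 1.

For the remaining result we adopt the setting of Theorem 6 of [10]. Assume that $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(0,0)$, that $s_1$ is not vertical and has negative slope, and that $s_2$ has positive slope. Write the vertices as $f+d^1,f+d^2,f+d^3$, where $s_i$ joins $f+d^i$ to $f+d^{i+1}$ (indices modulo 3). Define $\alpha,\beta,\gamma\in(0,1)$ by
$$z_1=f+\alpha d^1+(1-\alpha)d^2,\qquad z_2=f+\beta d^2+(1-\beta)d^3,\qquad z_3=f+\gamma d^3+(1-\gamma)d^1.$$
These numbers are denoted $\delta^{12},\delta^{23},\delta^{31}$ in [10]. Set
$$\hat u=(\alpha+\gamma-1)\,d^1+\tfrac12(1-\alpha+\beta)\,d^2,\qquad v_0=z_1-f-\hat u,\qquad t_0=1-\pi(\hat u).$$

**Theorem 5 (Dey and Wolsey [10, Theorem 6]).** *In this setting, suppose that $t_0$ is admissible for $v_0$. Then $(\phi^{v_0,t_0},\pi)$ is minimal. Moreover, $\phi^{v_0,t_0}$ is the least lifting $\phi$ with $\phi(v_0)\le t_0$, and*
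$$\phi^{v_0,t_0}(u)=\min\{\phi^0(u),\ t_0+\phi^0(u-v_0)\}.$$

The hypothesis in [10] is that $t_0$ is the smallest admissible value for $v_0$. This is equivalent to ours, since taking $n=1$ and $z=z_1$ in Definition 2 shows that no smaller value is admissible.

To prepare for the proof, put
$$A=\beta+\gamma-1,\qquad B=\alpha+\gamma-1,\qquad C=\alpha+\beta-1,$$
and let $z_4=z_1+z_3-z_2$. Then
$$\begin{aligned}\lambda(z_1)&=(0,\ \alpha,\ 1-\alpha),&\qquad\lambda(z_2)&=(1-\beta,\ 0,\ \beta),\\ \lambda(z_3)&=(\gamma,\ 1-\gamma,\ 0),&\qquad\lambda(z_4)&=(A,\ \alpha+1-\gamma,\ -C).\end{aligned}$$
It follows that $\lambda_1(p)=\gamma(1-p_1)-Ap_2$ and $\lambda_2(p)=(1-\gamma)(1-p_2)+Bp_1$. The slope conditions thus say that $A>0$ and $B>0$. Since $z_4$ is not interior to $P$, we also have $C\ge0$.

Let $\tau=\frac12(1-\alpha+\beta)>0$. From $Q(d^1,1)=(0,1,0)$ and $Q(d^2,1)=(0,0,1)$ we get $Q(\hat u,B+\tau)=(0,B,\tau)$. By (3), $\pi(\hat u)=B+\tau$. Therefore
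$$c:=Q(v_0,t_0)=\lambda(z_1)-(0,B,\tau)=(0,\ 1-\gamma,\ -C/2).$$

**Proposition 6.** *If $q$ and $q+c$ are free, then $q$ or $q-c$ is covered.*

*Proof.* The open cone $K=\{p\mid\lambda_2(p)>q_2,\ \lambda_3(p)>q_3\}$ contains integral points. Any part of $K$ on which $\lambda_1$ is bounded below is a bounded set, so some integral point of $K$ maximizes $\lambda_1$ among them. Translating $q$, we may assume that this point is $z_1$. Then $q_2<\alpha$ and $q_3<1-\alpha$. Since $q$ is free, $q_1\ge\lambda_1(z_1)=0$.

The points $z_2$, $z_3$ and $z_4$ have $\lambda_1>0$, so they lie outside $K$. This has three consequences.

- Since $\lambda_3(z_2)=\beta\ge1-\alpha>q_3$, we have $q_2\ge0$.
- Since $\lambda_2(z_4)>\alpha>q_2$, we have $q_3\ge-C$.
- From $z_3$, we have $q_3\ge0$ or $q_2\ge1-\gamma$.

If $q_3\ge0$, then $q\ge0$ and $q$ is covered. So assume that $q_2\ge1-\gamma$. The inequality $\lambda(z_4)>q+c$ fails, but it holds in the second coordinate because $q_2<\alpha$. Hence $q_1\ge A$ or $q_3\ge-C/2$.

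In the first case, $q\ge(A,1-\gamma,-C)\ge(A,1-\gamma,-\beta)=L(z_3-z_2)$, so $q$ is covered. In the second case, $q\ge c$, so $q-c$ is covered. □

*Proof of Theorem 5.* Let $\phi$ be a lifting with $\phi(v_0)\le t_0$, and let $q=Q(u,\phi(u))$. By Proposition 3, $q$ and $q+c$ are free. So either $q$ or $q-c=Q(u-v_0,\phi(u)-t_0)$ is covered. By Proposition 3 again,
$$\phi(u)\ \ge\ \min\{\phi^0(u),\ t_0+\phi^0(u-v_0)\}\ \ge\ \phi^{v_0,t_0}(u).$$
By Proposition 2, $\phi^{v_0,t_0}$ is itself such a lifting. It is therefore the least one, and the stated formula holds. Any lifting below it also has $\phi(v_0)\le t_0$, so it is a minimal lifting. Proposition 1 completes the proof. □

*Example 1.* The triangle of [10, Example 1] has vertices $(\frac54,-\frac5{12})$, $(\frac14,\frac54)$ and $(-\frac34,\frac14)$. Here $\alpha=\beta=\frac34$, $\gamma=\frac58$, $t_0=\frac18$ and $c=(0,\frac38,-\frac14)$. For an integral point $p$, put $j=p_1-p_2$ and $k=p_1+3p_2$. Then $4$ divides $k-j$, and $8\lambda(p)=(5-3j-2k,\ 3+3j,\ 2k)$.

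The inequality $\lambda(p)>nc$ reads $3j+2k\le4$, $j\ge n$, $k\ge1-n$. For $n\ge1$, this leaves only $(j,k)=(1,0)$ and $(j,k)=(2,-1)$, and neither has $k-j$ divisible by $4$. By Proposition 3, $t_0$ is admissible for $v_0$. So Theorem 5 applies to this triangle for every interior point $f$.

## 7 Conclusion

We proved the lifting theorem for maximal lattice-free triangles by comparing two properties of a vector in $\mathbb R^3$: being free and being covered. For Types 1 and 2, every free vector is covered, and the trivial fill-in function is the least lifting. For Type 3, two explicit vectors give incompatible coefficients. Under the admissibility hypothesis of Theorem 5, one additional vector $c$ determines a minimal lifting. Neither property refers to $f$, which explains why uniqueness depends on the triangle alone.

The proof of Theorem 5 uses the fact that a triangle is cut out by only three inequalities. It would be interesting to find an equally short construction of minimal liftings for lattice-free quadrilaterals.
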